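# Latent Spaces Without Traps: A Whitney Embedding Theorem for Locally-Linear Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Embed-to-control methods encode an observation, linearize a latent model, and reduce the Euclidean distance to the encoded goal. They can fail even with a perfect model, because this distance may have spurious local minima on the encoded state space. We ask whether some low-dimensional encoder always avoids this, and prove three results. **1)** Every connected state manifold of dimension $d\ge3$ embeds in $\mathbb R^{2d+2}$ so that, simultaneously for all goals in a given compact proper subset, every critical point of the squared latent distance other than the goal is a strict saddle. The dimension is independent of the topology, the obstacles and the goals, and in the worst case it is within two of what any embedding needs. **2)** In this latent space, a locally-linear controller reaches every such goal from almost every start, for every controllable system with invertible dynamics. **3)** On topologically complex state spaces such encoders must be highly curved, although encoders of low curvature exist. Minimizing curvature can therefore be incompatible with global control.

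## 1 Introduction

A common way to control a system from images is to learn an encoder and a latent dynamics model, and then apply a locally-linear control (LLC) algorithm in the latent space (Watter et al., 2015; Banijamali et al., 2018). A task is specified by a goal image, and the cost is the squared distance to its code. One representation is meant to serve many goals.

Levine et al. (2020) asked which representations are suited to LLC, and proposed prediction, consistency, and low curvature (PCC). Their guarantee for LLC, Lemma 4 of that paper, assumes a nominal trajectory that is already close to the optimal one. Away from it there is a different difficulty. The encoded state space may fold back toward the goal code, and a local planner stops at the fold. You et al. (2026) observe such basins in current world models, even with an exact predictor, and recommend replacing the Euclidean cost. This raises a basic question: *does a low-dimensional latent space in which LLC with Euclidean cost works globally exist at all?*

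We show that it does. Our contributions are as follows. (1) We construct an encoder into dimension $2d+2$ with no spurious local minimum for any goal in a prescribed compact set. To our knowledge, no bound depending only on $d$ was known. (2) We deduce global convergence of an LLC algorithm, with no assumption of convexity, full actuation, or a good initial guess. (3) We prove that these encoders obey a trade-off between curvature and latent dimension. These are existence and impossibility results, and we do not propose a training algorithm.

## 2 Problem Formulation

We consider deterministic systems $x_{t+1}=f(x_t,u_t)$. The state lies in a connected smooth $d$-manifold $\mathcal S$ without boundary, which need not be compact. For example, $\mathcal S$ may be the open free space among obstacles. The map $f$ is smooth on an open set of admissible pairs in $\mathcal S\times\mathbb R^{n_u}$. We assume that the observation map is an embedding, and identify observations with states.

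An *encoder* is a proper smooth embedding $E:\mathcal S\to\mathbb R^{n_z}$. Let the decoder $D$ be the projection of a tubular neighborhood onto $E(\mathcal S)$ followed by $E^{-1}$, and let $F(z,u)=E(f(D(z),u))$. The model $(E,F,D)$ has no prediction or consistency error.

Write $\Gamma(x,U)$ for the state reached from $x$ by the plan $U=(u_0,\dots,u_{T-1})$. The latent problem for a goal $g$ is

$$\min_U\ \|z_T-E(g)\|^2=c_g(\Gamma(x_0,U)),\qquad c_g(x):=\|E(x)-E(g)\|^2. \tag{LOC}$$

A *stall point* of a smooth function is a critical point with positive semidefinite Hessian. Every local minimum is a stall point. A critical point that is not a stall point is a *strict saddle*.

**Definition 1.** A *trap* for the goal $g$ is a stall point $x\ne g$ of $c_g$. The map $E$ is *trap-free for* $G\subseteq\mathcal S$ if no $g\in G$ has a trap.

Stall points are preserved by $C^2$ limits and by restriction to submanifolds. Also, if $E$ is an immersion at $g$, then $c_g$ is strictly convex in a coordinate ball around $g$, and stays so when $g$ and $E$ are slightly perturbed. Compactness then gives the following fact.

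**Stability.** *Let $K,X\subseteq\mathcal S$ be compact. Suppose $E$ is an immersion at each point of $K$, and no goal in $K$ has a trap in $X$. Then the same holds for all goals near $K$ and all maps $C^2$-close to $E$ near $K\cup X$.*

## 3 Trap-Free Encoders: A Control Perspective

We first state that trap-free encoders exist, then derive what they give to LLC, and finally compare them with encoders of low curvature.

### 3.1 Existence in Dimension $2d+2$

Our main result is the following (see Appendix A.1 for the proof).

**Theorem 1.** *Let $d\ge3$ and let $G\ne\mathcal S$ be a compact subset of $\mathcal S$. There is an encoder $E:\mathcal S\to\mathbb R^{2d+2}$ that is trap-free for $G$ and whose image is a real-analytic submanifold.*

If $\mathcal S$ is noncompact, every compact goal set is allowed. If $\mathcal S$ is compact, $G$ may be everything outside an arbitrarily small ball. In both cases traps are excluded on all of $\mathcal S$, and $E$ does not depend on $f$. By stability, any sufficiently accurate $C^2$ approximation of $E$ has no traps in a given compact region.

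When $d$ is a power of two, $\mathbb{RP}^d$ does not embed in $\mathbb R^{2d-1}$ (Milnor & Stasheff, 1974, §11). So the worst-case dimension needed to remove all traps exceeds the one needed to represent the state by at most two.

A small change in the planner covers the remaining cases.

**Corollary 1.**

*(a) Let $d\ge1$, let $G\subseteq\mathcal S$ be compact, and put $k=\max(1,3-d)$. Append $k$ fictitious integrators with free inputs to the state. Then there is an encoder into $\mathbb R^{2(d+k)+2}$ that is trap-free for $G\times\{0\}$.*

*(b) Let $\mathcal S$ be compact with $d\ge3$. There are an encoder into $\mathbb R^{4d+4}$ and matrices $Q_1,Q_2\succ0$ such that, for every $g\in\mathcal S$, one of the two costs $(E(x)-E(g))^\top Q_i(E(x)-E(g))$ has no stall point other than $g$.*

*Proof.* For (a), apply Theorem 1 to $\mathcal S\times\mathbb R^k$. For (b), cover $\mathcal S$ by two compact proper subsets and concatenate their encoders. By stability, $Q_1=\mathrm{diag}(I,\epsilon I)$ and $Q_2=\mathrm{diag}(\epsilon I,I)$ work for small $\epsilon>0$. ∎

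### 3.2 Locally-Linear Control in a Trap-Free Latent Space

Call the system *controllable* if any state can be steered to any other in finitely many steps. Call it *invertible* if $\partial_xf$ is invertible everywhere, as it is for a sampled differential equation.

LLC needs nominal plans to linearize around. We use plans that do not depend on the goal and simply return to their starting point. A *loop chart* is a smooth family of plans $\bar U(x)$, defined for $x$ in an open set, such that $\Gamma(x,\bar U(x))=x$ and $\partial_U\Gamma(x,\bar U(x))$ is onto. A *library* is a finite list of loop charts $\bar U_j$, each with compact sets $X_j\subset\operatorname{int}X_j^+$ and $X_j^+$ in its domain.

The controller repeats the following round.

1. Observe $x$. Keep the current index $j$ if $x\in X_j^+$. Otherwise, and in the first round, take the least $j$ with $x\in X_j$.
2. Linearize $F$ along $\bar U_j(x)$ to obtain $B=\partial z_T/\partial U$. Solve the LQR problem
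$$\delta U=\arg\min_{\delta U}\ \|E(x)+B\,\delta U-E(g)\|^2+R\|\delta U\|^2. \tag{LLC}$$
3. Execute $\bar U_j(x)+\delta U$.

Step 2 is one regularized iLQR iteration for (LOC). The next theorem is proved in Appendix A.2.

**Theorem 2.** *Let $E$ and $G$ be as in Theorem 1.*

*(a) For any $f$, $x_0$, $T$ and $g\in G$, every stall point $U$ of (LOC) at which $\partial_U\Gamma$ is onto satisfies $\Gamma(x_0,U)=g$.*

*(b) Let the system be controllable and invertible, and let $X_0\subseteq\mathcal S$ be compact. There are a library and a number $R_0$ with the following property. For every $R\ge R_0$, every $g\in G$ and almost every start in $X_0$, all executed plans are admissible, and the states at the ends of the rounds converge to $g$, eventually at a geometric rate.*

### 3.3 Trap-Freeness and Curvature Regularization

Let $\mathcal S$ be compact, and let $\mathrm{II}$ be the second fundamental form of $E(\mathcal S)$. Define

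$$\kappa(E)=\operatorname{diam}E(\mathcal S)\cdot\max_{\|v\|=1}\|\mathrm{II}(v,v)\|.$$

PCC penalizes the remainder of the first-order Taylor expansion of $F$. Since $F$ takes values in $E(\mathcal S)$, the normal component of $\partial_u^2F[\epsilon,\epsilon]$ is $\mathrm{II}(\partial_uF\epsilon,\partial_uF\epsilon)$. For a fully actuated system, $\kappa$ is therefore a scale-free, worst-case measure of the part of that remainder which no reparameterization of the actions removes. The following bounds are proved in Appendix A.3.

**Theorem 3.** *Let $\mathcal S$ be compact with $d\ge2$, and let $b$ be the least number of generators of its fundamental group.*

*(a) For every $n_z\ge4d$ there is an encoder with $\kappa(E)\le3\sqrt d$.*

*(b) If an encoder into $\mathbb R^{n_z}$ is trap-free for the complement of the interior of a smoothly embedded closed $d$-ball, then $\kappa(E)\ge b^{1/n_z}/78$.*

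For fixed $d$, connected sums make $b$ arbitrarily large. Hence, for fixed $n_z\ge4d$, there are state spaces on which trap-free encoders exist (when $d\ge3$) but every encoder of near-minimal curvature has traps. Having both properties requires $n_z$ of order at least $\log b$.

## 4 Instantiating a Trap-Free Encoder

This section describes the construction behind Theorem 1. Its lemmas are proved in Appendix B.

### 4.1 Cost Profiles

Write the encoder as $(\pi,h)$ with $\pi\in\mathbb R^m$ and $h\in\mathbb R$, and suppose that $h=0$ at the goals. The costs of a state for all goals are then recorded by its *profile*

$$q_{z,w}(y)=\|z-y\|^2+w,\qquad z=\pi(x),\quad w=h(x)^2.$$

With $w\in\mathbb R$ arbitrary, profiles form an affine space $\mathcal Q$ of functions on $\mathbb R^m$, with smooth coordinates $(z,w)$. The coordinate $w(q)=\min_{\mathbb R^m}q$ is concave, so $\mathcal Q_+=\{w>0\}$ is convex. A smooth map into $\mathcal Q_+$ is realized by the smooth code $(z,\sqrt w)$. We may therefore interpolate profiles and add goal-independent potentials to them, as long as $w$ stays positive.

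Fix a compact set $Y\subset\mathbb R^m$ of goal codes, and write $q<q'$ if the inequality holds on all of $Y$. For a smooth $\mathcal Q$-valued map $\Phi$, put $\Phi_y(x)=\Phi(x)(y)$. We say that $\Phi$ is *free* on a set if no $\Phi_y$ with $y\in Y$ has a stall point there.

### 4.2 Ridges, Relays and Drains

The first lemma supplies a perturbation with small slope that is strongly concave in some direction at all but finitely many points.

**Lemma 1 (Ridges).** *Let $M$ be a compact subset of a complete Riemannian manifold of positive dimension, let $\Omega$ be dense in $M$, and let $\delta,\Lambda>0$. There are a finite set $P\subset\Omega$, which is $\delta$-dense in $M$, and a $\delta$-Lipschitz function $\beta$ on the manifold, smooth off $P$, with $|\beta|\le\delta$. For some constant $C$, they satisfy*
$$\lambda_{\min}(\nabla^2\beta)\le-\Lambda,\qquad\|\nabla^2\beta\|\le C+\delta/\operatorname{dist}(\cdot,P)\qquad\text{on }M\setminus P.$$

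The second lemma says that, for a thin goal set, a small flat disk can be placed anywhere away from the goals so that it slopes downhill for each of them. We call these disks *relays*.

**Lemma 2 (Relays).** *Suppose $Y$ has zero $d$-dimensional Hausdorff measure, and let $Z_0\subset\mathbb R^m\setminus Y$ be compact. There is $\sigma>0$ such that each $z\in Z_0$ has a matrix $A\in\mathbb R^{m\times d}$ with $\|A\|\le1$ and $\|A^\top(z-y)\|\ge\sigma$ for all $y\in Y$.*

The third lemma is the main step. Let $W\subset\mathbb R^d$ be a bounded connected open set with smooth boundary $\Sigma$. Use collar coordinates $(x,t)$ near $\Sigma$, with $x\in\Sigma$ and $t>0$ in $W$. For $\Phi$ defined near $\Sigma$, call $(x,y)\in\Sigma\times Y$ *blocked* if $x$ is a stall point of $\Phi_y|_\Sigma$ and $\partial_t\Phi_y(x,0)\le0$. These are the places where a descent confined to the outside of $W$ might stop.

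**Lemma 3 (Drains).** *Let $d\ge3$. Let $\Phi$ be a smooth $\mathcal Q_+$-valued map on a neighborhood of $\Sigma$ in $\mathbb R^d$ that is free at every point of $\Sigma$. Suppose a continuous map $\Psi:\Sigma\to\mathcal Q_+$ satisfies:*

*(i) $\Psi_y(x)<\Phi_y(x)$ for every blocked pair $(x,y)$;*

*(ii) for every $x\in\Sigma$ there is $x'\in\Sigma$ with $\Phi(x')<\Psi(x)$.*

*Then $\Phi|_{\{t\le0\}}$ has a smooth $\mathcal Q_+$-valued extension over $W$ that is free on $\overline W$.*

The proof of Theorem 1 combines these as follows. A diffeomorphism pushes $G$ into any neighborhood of a fixed set $K$ of measure zero, so it suffices to treat goals in $K$. We embed the states in a sphere and corrugate the radius by Lemma 1. This leaves possible traps only at finitely many points, and we remove a thin tube through them. Inside the tube we place relays whose codes are dense in a latent ball, away from the goals. Lemma 3 then joins each blocked point to a better boundary point without creating a trap for any other goal.

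## 5 Relation to Previous Approaches

**Latent control.** Roulet et al. (2022) prove global convergence of iLQR for surjective linearizations and strongly convex or gradient-dominated costs. There the good cost landscape is a hypothesis, whereas we construct one on an arbitrary manifold. Wang et al. (2026) bound the conditioning of planning under linear latent dynamics. Sommer & Schilling (2026) show that exact prediction does not determine which latent distances are smaller. Wu et al. (2026) require distance to decrease along shortest rollouts, and find that a junction of $n$ one-dimensional branches needs $n/2$ dimensions. We require only that some descent exists, and on manifolds this has no such cost.

**Navigation functions.** The closest classical result is that of Koditschek & Rimon (1990), who build a function without spurious minima for *one* goal. Green's functions and divergence distances serve all goals, but use a kernel whose size grows with the discretization of the domain (Chen et al., 2017). Theorem 1 obtains a continuum of such functions from $2d+2$ features. It is a smooth counterpart of the greedy graph embeddings of Papadimitriou & Ratajczak (2005). Asking for the analogous property at every *ambient* point leads to the very rigid spherical two-piece property (Banchoff, 1970).

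**Borrowed ideas.** Compressing a manifold toward a thin subset is standard in the h-principle (Gromov, 1986). Lemma 3 can be viewed as the cancellation of local minima in Morse theory (Milnor, 1965), carried out for a whole linear family at once. Its thin arcs recall the shortcuts of Ferry & Okun (1995). Linearizing around loops is due to Coron (1992) and Sontag (1995), and our convergence proof follows Absil et al. (2005) and Lee et al. (2016). Theorem 3(a) uses a construction of Gromov (2022), and the counting in Theorem 3(b) is in the style of Niyogi et al. (2008).

## 6 Conclusion

A latent space of dimension $2d+2$ with the ordinary Euclidean cost suffices for globally convergent locally-linear control. Low curvature makes each linearization accurate, but at a fixed latent dimension it can force traps.

Our construction gives no useful bound on the derivatives of $E$ or on the time to reach the goal, and it treats only smooth, noiseless dynamics. We have not settled whether the modifications in Corollary 1 are necessary when $d=2$ or $G=\mathcal S$. Finding a training loss whose minimizers are trap-free is a natural next step.

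## A Technical Proofs of Section 3

In both appendices, $\theta$ is the smooth function that vanishes for $t\le0$, is proportional to $\int_0^te^{-1/v}dv$ for $t>0$, and has $\theta(1)=1$. It is unbounded, and for $t>0$ it satisfies $\theta'>0$ and $\theta''/\theta'=t^{-2}$.

### A.1 Proof of Theorem 1

Put $m=2d+1$ and fix a point $o\notin G$.

**Step 1: A spherical embedding.** If $\mathcal S$ is compact, put $M=M^+=\mathcal S$. It embeds in $\mathbb R^{2d}$ (Whitney, 1944), so it has an embedding $e$ into the unit sphere of $\mathbb R^m$. In this case, ignore all statements below that involve $H$.

If $\mathcal S$ is noncompact, exhaust it by compact connected smooth domains $M=M_1,M_2,\dots$, each in the interior of the next, with $G\cup\{o\}\subset\operatorname{int}M$. Every component of the cobordism $M_{j+1}\setminus\operatorname{int}M_j$ meets $\partial M_j$. Such a cobordism has a Morse function with no critical point of index zero (Milnor, 1965, Theorem 8.1). Gluing these functions and extending over $M$ gives a smooth $H:\mathcal S\to(0,\infty)$ such that:

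- the sublevel sets of $H$ are compact, and $M=\{H\le1\}$;
- $H$ has no critical value in $[1,1.3]$;
- $H$ has no stall point in $\{H\ge1\}$.

Put $M^+=\{H\le1.2\}$ and identify $\{1\le H\le1.3\}$ with $\partial M\times[1,1.3]$.

A compact connected $d$-manifold with nonempty boundary embeds in $\mathbb R^{2d-1}$ (Hirsch, 1961), so $M$ embeds in the unit sphere of $\mathbb R^{2d}$. Precompose this embedding with a smooth map $\{H\le1.3\}\to M$ that is a diffeomorphism of $\operatorname{int}M$ and collapses each segment $\{x\}\times[1,1.3]$ to $x$. Call the result $\omega$. Then $(H,\omega)$ is an embedding, and hence so is the unit vector
$$e=(\omega\sin H,\ \cos H)\in\mathbb R^m.$$
For $g\in M$ and $x\ne g$ with $1\le H(x)\le1.3$,
$$\partial_H\|e(x)-e(g)\|^2=2\sin\big(H(x)-H(g)\big)+2\cos H(x)\sin H(g)\big(1-\langle\omega(x),\omega(g)\rangle\big)>0. \tag{1}$$

In both cases, give $\mathcal S$ a complete metric for which $e$ is isometric near $M^+$.

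**Step 2: A thin goal set.** Choose an auxiliary complete metric on $\operatorname{int}M$, and let $\Omega$ be the complement of the cut locus of $o$. The exponential map identifies $\Omega$ with an open subset of $\mathbb R^d$ that is star-shaped about $o$. The set $K=M\setminus\Omega$ is compact and has measure zero. Steps 3–6 construct a map that is trap-free for $K$.

**Step 3: Corrugating the radius.** For parameters $\delta,\Lambda$ chosen below, take $P$ and $\beta$ from Lemma 1. Put
$$\pi=(1+\beta)e,\qquad\phi_g=\|\pi-\pi(g)\|^2.$$
The map $\pi$ is injective, and it is an immersion off $P$. Call $(x,g)\in M^+\times K$ *near* if $0<\|e(x)-e(g)\|<r$, and *far* if $\|e(x)-e(g)\|\ge r$.

For small $r$, a near pair is joined by a short geodesic, of length $\ell$ say, arriving at $x$ with unit velocity $v$. If $x\notin P$, both $d\pi(v)$ and $(\pi(x)-\pi(g))/\ell$ are within $O(\delta+\ell)$ of the unit vector $de(v)$, with constants depending only on $e$. So we can fix $r\le1/20$ such that, for all small $\delta$ and all $\Lambda$,
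$$\|\nabla\phi_g(x)\|\ge\|\pi(x)-\pi(g)\|>0\qquad\text{for near pairs with }x\notin P. \tag{2}$$

Put $w_0=r^4/16$, $\zeta=w_0/40$ and $z(x)=(1-r^2/2)e(x)$. Unit vectors satisfy $\|(1-a)e-e'\|^2=(1-a)\|e-e'\|^2+a^2$. With $a=r^2/2$, this gives $\|z(x)-e(g)\|^2\le\|e(x)-e(g)\|^2-4w_0$ for far pairs.

Fix $\delta\le\zeta/4$ so small that (2) holds and, for all far pairs,
$$\|z(x)-\pi(g)\|^2\le\phi_g(x)-3w_0,\qquad\langle e(x),\pi(x)-\pi(g)\rangle\ge r^2/4, \tag{3}$$
$$\partial_H\phi_g(x)>0\quad\text{whenever }H(x)\ge1. \tag{4}$$
The last requirement can be met by (1) and compactness.

For a unit vector $v$ at $x\notin P$,
$$\nabla^2\phi_g(v,v)=2\nabla^2\beta(v,v)\,\langle e(x),\pi(x)-\pi(g)\rangle+O(1), \tag{5}$$
where the constant depends only on $e$. Fix $\Lambda$ large. By (3) and (5), $\nabla^2\phi_g(x)$ has a negative eigenvalue for every far pair with $x\in M\setminus P$. Together with (2) and (4), this shows that for $g\in K$ the only stall point of $\phi_g$ in $M^+\setminus P$ is $g$.

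**Step 4: Removing a tube.** Choose a smooth embedded circle $\gamma\subset\Omega$ through all points of $P$. Let $\mathcal T=\{\operatorname{dist}(\cdot,\gamma)<\epsilon\}$ be a thin tube with closure in $\Omega$ and $\epsilon\le\delta$. We claim that, for small $\epsilon$, no near pair is blocked on $\partial\mathcal T$, where $t$ increases into $\mathcal T$.

At a blocked pair, $\nabla\phi_g=\mu\nabla\operatorname{dist}(\cdot,\gamma)$ with $\mu\ge0$. The Hessian of $\phi_g|_{\partial\mathcal T}$ is then the restriction of
$$\nabla^2\phi_g-\mu\nabla^2\operatorname{dist}(\cdot,\gamma).$$
Since $d\ge3$, the tube has a unit tangent vector on which $\nabla^2\operatorname{dist}(\cdot,\gamma)$ equals $1/\epsilon+O(1)$. For a near pair, $\mu\ge\|\pi(x)-\pi(g)\|$ by (2). Also $\operatorname{dist}(x,P)\ge\epsilon$. By (5) and Lemma 1, the restricted Hessian on that vector is at most
$$C'-(1-2\delta)\|\pi(x)-\pi(g)\|/\epsilon,$$
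with $C'$ independent of $\epsilon$. This is negative for small $\epsilon$, because $\pi(\gamma)$ and $\pi(K)$ are disjoint compact sets. The claim follows, and we fix such an $\epsilon$.

Let $Y=\pi(K)$. It lies in the closed ball $Z$ of radius $2$ about the origin, and has zero $d$-dimensional Hausdorff measure. Every point of $K$ is within $2\delta$ of $\partial\mathcal T$, so every point of $Y$ is within $4\delta\le\zeta$ of $\pi(\partial\mathcal T)$.

Let $h$ be a bump function with compact support in $\Omega$ that equals a positive constant near $\overline{\mathcal T}$. Scale it down until $h^2\le w_0/2$ and $\Phi:=q_{\pi,h^2}$ is free on the compact set $\operatorname{supp}h\setminus\mathcal T$. The blocked pairs on $\partial\mathcal T$ are unchanged.

**Step 5: Refilling the tube.** Apply Lemma 2 to $Z_0=\{z\in Z:\operatorname{dist}(z,Y)\ge\zeta\}$. Put $\Delta=\min(w_0,\sigma^2/8)$ and choose $0<\varrho<\min(\sigma/4,\Delta/20)$. Let $\{z_j\}$ be a finite $\varrho$-net of $Z_0$, with matrices $A_j$.

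Choose disjoint closed coordinate balls $\mathcal B_j=\{\|\xi\|\le1\}$ in $\mathcal T$. Discard the old values of $\Phi$ in $\mathcal T$ except near $\partial\mathcal T$, and define near $\mathcal B_j$
$$\Phi(\xi)=q_{z_j+\varrho A_j\xi,\ w_0}.$$
The gradient $2\varrho A_j^\top(z_j+\varrho A_j\xi-y)$ has norm at least $2\varrho(\sigma-\varrho)$ on $\mathcal B_j$, so $\Phi$ is free there.

We apply Lemma 3 to the connected domain $W=\mathcal T\setminus\bigcup_j\mathcal B_j$, viewed inside $\Omega\subseteq\mathbb R^d$. The point $z(x)\in Z$ is already defined for $x\in\partial\mathcal T$. For $\xi\in\partial\mathcal B_j$, let $z(\xi)$ be the point of $Z$ nearest to $z_j+\frac\sigma2A_j\xi$. On all of $\partial W$, put
$$\Psi(x)=q_{z(x),\ w_0+\Delta}.$$
We use that $\|z-y\|^2$ is $10$-Lipschitz in $z$ for $\|z\|\le3$ and $y\in Y$.

*Condition (i).* A blocked pair on $\partial\mathcal T$ is far, so (3) gives $\Psi_y\le\Phi_y-w_0$.

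At a blocked pair on $\partial\mathcal B_j$, the gradient is a negative multiple of $\xi$. Hence $\langle A_j\xi,z_j-y\rangle\le-(\sigma-\varrho)\le-3\sigma/4$. Projection onto $Z$ does not increase the distance to $y$, so
$$\|z(\xi)-y\|^2\le\|z_j-y\|^2-\sigma^2/2.$$
Therefore $\Psi_y\le\Phi_y+10\varrho+\Delta-\sigma^2/2<\Phi_y$.

*Condition (ii).* Let $z\in Z$. If $z\in Z_0$, choose $z_j$ within $\varrho$ of $z$. On $\partial\mathcal B_j$ we then have $\Phi_y\le\|z-y\|^2+w_0+20\varrho$. If $z\notin Z_0$, some $x'\in\partial\mathcal T$ has $\|\pi(x')-z\|\le2\zeta$, and then $\Phi_y(x')\le\|z-y\|^2+20\zeta+w_0/2$. Both bounds are strictly below $q_{z,w_0+\Delta}(y)$.

Lemma 3 extends $\Phi$ over $W$. Define $E_0=(\pi,h)$ on $M^+\setminus\mathcal T$. On $\mathcal T$, define $E_0=(z,\sqrt w)$, where $(z,w)$ are the coordinates of $\Phi$. This map is smooth. For $g\in K$ we have $E_0(g)=(\pi(g),0)$, so the cost of $g$ is $\Phi_{\pi(g)}$. Thus no goal in $K$ has a trap in $M^+$.

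**Step 6: The ends.** If $\mathcal S$ is noncompact, redefine $E_0$ on $\{H\ge1\}$ as
$$E_0=\big(\chi(H)\pi,\ \lambda\,\theta(H-1.1)\big),$$
where $\chi$ is a smooth cutoff equal to $1$ on $(-\infty,1.2]$ and to $0$ on $[1.3,\infty)$. This map is proper. Nothing changes on $\{H\le1.1\}$. On $\{1.1\le H\le1.2\}$ all pairs are far, since $r\le1/20$, so the cost has positive $H$-derivative by (4).

Now let $\bar z\in\mathbb R^{2d+2}$ be any point with $\|\bar z\|\le3$. On $\{1.2\le H\le1.3\}$, the function $\lambda^{-2}\|E_0-\bar z\|^2$ tends in $C^2$ to $\theta(H-1.1)^2$ as $\lambda\to\infty$, uniformly in $\bar z$. The limit has no critical point there. On $\{H\ge1.3\}$, for large $\lambda$, it is a function of $H$ with positive derivative. So we can fix $\lambda$ such that no $\|E_0-\bar z\|^2$ has a stall point in $\{H\ge1.2\}$.

**Step 7: Perturbing and compressing.** The map $E_0$ is an immersion along $K$. Apply stability with $X=M^+$, and apply the last conclusion of Step 6 on a locally finite compact cover of $\{H\ge1.2\}$. We obtain an open set $K'\supset K$ and a neighborhood of $E_0$ in the strong $C^2$ topology whose members are proper and trap-free for $K'$.

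When the target has dimension at least $2d+1$, embeddings are open and dense among proper maps in this topology. Moreover, $\mathcal S$ has a compatible real-analytic structure, and analytic maps are dense (Hirsch, 1976, Chapter 2). So the neighborhood contains a proper analytic embedding $E_1$.

Finally, $M\setminus K'$ is a compact subset of the star-shaped set $\Omega$. Radial contraction toward $o$, cut off outside a larger compact subset of $\Omega$, gives a diffeomorphism $\varphi$ of $\mathcal S$ supported in $\Omega$ with $\varphi(M\setminus K')\cap G=\emptyset$. Then $\varphi^{-1}(G)\subset K'$, and $E=E_1\circ\varphi^{-1}$ is the required encoder. ∎

### A.2 Proof of Theorem 2

**(a)** Let $J=\partial_U\Gamma$. Since $J$ is onto, $J^\top\nabla c_g=0$ implies $\nabla c_g=0$. The Hessian of (LOC) is then $J^\top\nabla^2c_g\,J$, so $\nabla^2c_g\succeq0$. The final state is a stall point of $c_g$, and hence equals $g$.

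**(b)** *The library.* Fix $x$. The images of the maps $\Gamma(x,\cdot)$, over all horizons, cover $\mathcal S$. By Sard's theorem, one of these maps has surjective derivative at some plan. Append a plan that returns to $x$. Invertibility keeps the derivative surjective, and the implicit function theorem gives a loop chart around $x$.

Let $\bar c$ be the maximum of $c_g(x)$ over $X_0\times G$, and put $X=\{x:\min_{g\in G}c_g(x)\le\bar c\}$. This set is compact because $E$ is proper. Choose a library whose sets $X_j$ cover $X$.

*Descent.* Use the metric induced by $E$, and let $J=\partial_U\Gamma(x,\bar U_j(x))$. Then $B=dE\,J$ and
$$\delta U=-\tfrac12(RI+B^\top B)^{-1}J^\top\nabla c_g(x).$$
Let $\varphi_j(x)$ be the state after the round. As $R\to\infty$, we have $\delta U\to0$ in $C^1$ near $X_j^+$, uniformly in $g\in G$. So for large $R$ the plans are admissible and each $\varphi_j$ is a local diffeomorphism. In charts,
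$$\varphi_j(x)=x-\tfrac1{2R}JJ^\top\nabla c_g(x)+O\big(\|\nabla c_g(x)\|/R^2\big).$$
Since $JJ^\top\succ0$, for each large $R$ there is $a>0$ such that
$$c_g(x)-c_g(\varphi_j(x))\ge a\|\nabla c_g(x)\|^2,\qquad\operatorname{dist}(x,\varphi_j(x))\le\|\nabla c_g(x)\|/a. \tag{6}$$
Thus the states $x_k$ at the ends of the rounds remain in $X$, and their costs $c_k$ decrease to a limit $c_*$.

*Convergence.* The cost is analytic on $E(\mathcal S)$. The Łojasiewicz inequality therefore gives $C>0$ and $\vartheta\in(0,1)$ with $|c_g-c_*|^{1-\vartheta}\le C\|\nabla c_g\|$ near the compact set $X\cap\{c_g=c_*\}$. If some $c_k=c_*$, the sequence is constant from then on by (6). Otherwise, concavity of $t^\vartheta$ and (6) give, for large $k$,
$$(c_k-c_*)^\vartheta-(c_{k+1}-c_*)^\vartheta\ge(\vartheta a/C)\,\|\nabla c_g(x_k)\|.$$
So the sequence has finite length and converges to a critical point $x_*$. Between two changes of index it travels from some $X_j$ to the outside of $X_j^+$, a distance bounded below. Hence the index is eventually constant.

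*Avoiding saddles.* At a critical point $x_*\ne g$ in $X_j^+$,
$$d\varphi_j=I-\tfrac12J(RI+B^\top B)^{-1}J^\top\,\nabla^2c_g.$$
The matrix multiplying the Hessian is positive definite, and the Hessian has a negative eigenvalue. So $d\varphi_j$ has an eigenvalue greater than $1$. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), $x_*$ has a neighborhood such that the points whose $\varphi_j$-orbits remain in it lie in a submanifold of positive codimension.

Countably many such neighborhoods cover these critical points. Every start that fails to converge to $g$ lies in the preimage of one of the corresponding null sets under a finite composition of the local diffeomorphisms $\varphi_j$. These starts form a null set.

Finally, $\nabla^2c_g(g)\succ0$, so near $g$ the quantity $\|\nabla c_g\|^2$ is at least a constant times $c_g$. Then (6) gives the geometric rate. ∎

### A.3 Proof of Theorem 3

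**(a)** Let $\iota:\mathcal S\to\mathbb R^{2d}$ be an embedding. The map $y\mapsto(\cos y_i,\sin y_i)_{i\le2d}$ is an isometric immersion into $\mathbb R^{4d}$. Its image has diameter $2\sqrt{2d}$, and it satisfies $\|\mathrm{II}(v,v)\|=(\sum_iv_i^4)^{1/2}\le1$ for unit $v$. Composing it with $\lambda\iota$ gives an immersion with $\|\mathrm{II}\|\le1+O(1/\lambda)$. Since $4d\ge2d+1$, an arbitrarily $C^2$-small perturbation is an embedding. Take $\lambda$ large and use $2\sqrt2<3$.

**(b)** Scale so that $\max\|\mathrm{II}(v,v)\|=1$. Then the diameter is $\kappa$. Use the induced metric, and let $G$ be the goal set. Unit-speed geodesics have ambient acceleration at most $1$, so a geodesic of length $1$ has chord at least $1/2$. In particular, $\kappa\ge1/2$.

For $g\in G$, a minimizer of $c_g$ on $\{\operatorname{dist}(\cdot,g)\ge1\}$ must be at distance exactly $1$, since otherwise it would be a trap. Therefore
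$$\operatorname{dist}(x,g)\ge1\quad\Longrightarrow\quad\|E(x)-E(g)\|\ge1/2.$$

Take a maximal $1$-separated subset of $G$. Its codes are $1/2$-separated, so a volume comparison bounds its size by $(4\kappa+1)^{n_z}\le(6\kappa)^{n_z}$. Join two of its points by a minimizing geodesic when their distance is at most $3$. The same comparison bounds each degree by $13^{n_z}$. The resulting graph has at most $(78\kappa)^{n_z}$ edges.

The Gauss equation bounds the sectional curvature above by $1$. By Fenchel's theorem, closed geodesics have length at least $2\pi$. Klingenberg's lemma then gives injectivity radius at least $\pi$, so every loop of length at most $6$ is contractible.

Since $d\ge2$, any loop based at a vertex can be homotoped into $G$. Cut it into pieces of length at most $1$, and join each cut point to a vertex within distance $1$. Each piece, together with the corresponding edge (possibly constant), forms a loop of length at most $6$. So the original loop is homotopic to a loop in the graph. Hence $b\le(78\kappa)^{n_z}$. ∎

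## B Technical Proofs of Section 4

### B.1 Proof of Lemma 1

Fix a smooth nondecreasing $\psi_1:[0,\infty)\to[0,1]$ with $\psi_1'\le1$ that is constant on $[2,\infty)$ and has $\psi_1'>0>\psi_1''$ on $[0,1]$. Choose $\ell\le\min(\delta,1/2)$ so small that $3\ell$ is below the injectivity radius on $M$, and $\psi(t)=\delta\ell\,\psi_1(t/\ell)$ has $\psi''\le-2\Lambda$ on $[0,\ell]$. Let $P\subset\Omega$ be finite and $\ell$-dense in $M$. Put
$$b_p=\psi(\operatorname{dist}(\cdot,p)),\qquad\beta=-\frac1\lambda\log\sum_{p\in P}e^{-\lambda b_p}.$$
With probability weights $a_p\propto e^{-\lambda b_p}$, we have off $P$
$$d\beta=\sum_pa_p\,db_p,\qquad\nabla^2\beta(v,v)=\sum_pa_p\nabla^2b_p(v,v)-\lambda\operatorname{Var}_a\big(db_p(v)\big).$$
Each $b_p$ is $\delta$-Lipschitz, takes values in $[0,\delta/2]$, and has $\|\nabla^2b_p\|\le\delta/\operatorname{dist}(\cdot,p)+O(1)$. For any fixed large $\lambda$, this gives every claim except the eigenvalue bound.

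Suppose that bound fails at points $x_k\in M\setminus P$ with $\lambda_k\to\infty$. After passing to a subsequence, $x_k\to x$, the weights converge, and one fixed $p\in P$ is nearest to every $x_k$. Let $v_k=\nabla\operatorname{dist}(\cdot,p)(x_k)$. Then $\nabla^2b_p(v_k,v_k)\le-2\Lambda$. Every other $p'\in P$ differs from $x$, so $\nabla^2b_{p'}(x_k)$ stays bounded. Since $\nabla^2\beta(v_k,v_k)>-\Lambda$, the variance tends to zero.

The limit weight of $p$ is positive. Suppose some $p'\ne p$ also has positive limit weight. Then $p$ and $p'$ are at the same positive distance from $x$. Zero variance forces the minimizing geodesics from $x$ to $p$ and to $p'$ to have the same initial direction, which is impossible. So $a_p\to1$, and $\limsup\nabla^2\beta(v_k,v_k)\le-2\Lambda$. This is a contradiction. ∎

### B.2 Proof of Lemma 2

Fix $z\in Z_0$, and let $A$ have independent standard Gaussian entries. Cover $Y$ by balls with centers $y_i\in Y$ and radii $r_i$, with $\sum_ir_i^d$ arbitrarily small. If $\|A\|\le n$ and $A^\top(z-y)=0$ for some $y$ in the $i$-th ball, then $\|A^\top(z-y_i)\|\le nr_i$. This has probability at most $C_d\,(nr_i/\operatorname{dist}(z,Y))^d$.

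Summing over $i$, and then taking the union over integers $n$, shows that almost surely $A^\top(z-y)\ne0$ for all $y\in Y$. Normalize one such $A$. It works with a positive margin on a neighborhood of $z$, and finitely many such neighborhoods cover $Z_0$. ∎

### B.3 Proof of Lemma 3

We first show that the minimum of two potentials can be smoothed without creating stall points.

**Lemma 4.** *Let $V,V'$ be smooth real functions and let $X$ be compact. Suppose $\Phi+V$ is free on $X\cap\{V\le V'\}$, and $\Phi+V'$ is free on $X\cap\{V'\le V\}$. For every $\epsilon>0$ there is a smooth $V''$ within $\epsilon$ of $\min(V,V')$ such that $\Phi+V''$ is free on $X$. Moreover, $V''=V$ where $V\le V'-\epsilon$, and $V''=V'+c$ where $V'\le V-\epsilon$, for a constant $|c|<\epsilon$.*

*Proof.* By compactness, the hypotheses persist when a small constant $c$ is added to $V'$. By Sard's theorem, choose such a $c$ with $|c|<\epsilon/2$ so that $0$ is a regular value of $\Delta=V-V'-c$. Let $\rho$ be smooth, equal to $\max(t,0)$ for $|t|\ge1$, with $\rho''>0$ on $(-1,1)$. Put $V''=V-\nu\rho(\Delta/\nu)$. For small $\nu$, only freeness needs proof.

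In a chart, the gradient and Hessian of $\Phi_y+V''$ are the averages of those of $\Phi_y+V$ and $\Phi_y+V'$ with weights $1-\rho'$ and $\rho'$, except that the Hessian has the extra term $-\nu^{-1}\rho''\,d\Delta\otimes d\Delta$.

Suppose there are stall points in $X$ along a sequence $\nu\to0$. They satisfy $|\Delta|<\nu$, so a subsequence converges to a point with $\Delta=0$ and $d\Delta\ne0$. Positive semidefiniteness forces $\rho''\to0$, so along a further subsequence $\rho'$ tends to $0$ or $1$. Dropping the extra term and passing to the limit gives a stall point of $\Phi_y+V$ or $\Phi_y+V'$ on $X\cap\{\Delta=0\}$. This contradicts the hypotheses. ∎

We now prove Lemma 3. Both $\Sigma$ and the set of blocked pairs are compact. So we may assume, by approximation, that $\Psi$ is smooth, and fix $\eta>0$ such that:

- $w\ge10\eta$ on $\Phi(\Sigma)\cup\Psi(\Sigma)$;
- $a:=\Psi-\Phi|_\Sigma+\eta$ satisfies $a_y(x)<0$ at every blocked pair;
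- every $x\in\Sigma$ has an $x'\in\Sigma$ with $\Phi(x')+5\eta<\Psi(x)$.

For $x\in\Sigma$ and $s\in[0,1]$, put
$$\bar\Phi(x,s)=(1-s)\Phi(x)+s\Psi(x)+\eta s(1-s).$$
Choose $L\ge\eta$ with $L>\max|\partial_s\bar\Phi_y|$. Choose $\tau>0$ with $14L\tau<\eta$, and put $\delta=\eta\tau/4$.

**Step 1: A concave collar.** For $t\le\epsilon$, define
$$\Phi^1(x,t)=\Phi(x,t)+s\,a(x)-\eta s^2,\qquad s=\theta(t/\epsilon).$$
This agrees with $\Phi$ for $t\le0$. In the coordinates $(x,s)$ on the collar, $\Phi^1\to\bar\Phi$ uniformly as $\epsilon\to0$. The convergence is in $C^2$ where $s$ is bounded away from zero.

We claim that $\Phi^1$ is free on $\{0\le t\le\epsilon\}$ for small $\epsilon$. If not, take stall points $(x_k,t_k)$ of $\Phi^1_{y_k}$ with $\epsilon_k\to0$. They have $t_k>0$, because $\Phi$ is free on $\Sigma$. We may assume $(x_k,y_k,s_k)\to(x,y,s_*)$. Since $\partial_s^2\bar\Phi_y=-2\eta$, we must have $s_*=0$. The derivatives along $\Sigma$ of order at most two then converge to those of $\Phi_y$. So $x$ is a stall point of $\Phi_y|_\Sigma$.

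Put $\alpha_k=a_{y_k}(x_k)-2\eta s_k$, and let primes denote $t$-derivatives. At the stall points,
$$\partial_t\Phi_{y_k}+s'\alpha_k=0,\qquad0\le\partial_t^2\Phi_{y_k}+s''\alpha_k=\partial_t^2\Phi_{y_k}-\frac{s''}{s'}\,\partial_t\Phi_{y_k}.$$
Since $s''/s'\ge1/\epsilon_k$, it follows that $\partial_t\Phi_y(x,0)\le0$. So $(x,y)$ is blocked, and $\alpha_k\to a_y(x)<0$. The first equation now gives $\partial_t\Phi_y(x,0)=0$ and $s'\to0$.

Hence the Hessian of $\Phi^1_{y_k}$ is that of $\Phi_{y_k}$, plus $o(1)$, plus the nonpositive term $(s''\alpha_k-2\eta s'^2)\,dt^2$. In the limit, $(x,0)$ is a stall point of $\Phi_y$. This contradicts freeness on $\Sigma$ and proves the claim.

Fix $\epsilon$ so small that the claim holds, that $w(\Phi^1)>9\eta$ and $|\Phi^1_y-\bar\Phi_y|<\eta$ on the collar, and that
$$\partial_s^2\Phi^1_y<-\eta,\qquad|\partial_s\Phi^1_y|<L\qquad\text{for }\tau\le s\le1. \tag{7}$$
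Below, $\{s\le s_0\}$ denotes the closed collar including $\Sigma$, and $\{s>s_0\}$ denotes its complement in $\overline W$.

**Step 2: Finitely many outlets.** Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(s)=0$ for $s\le\tau$ and $\chi(s)=1$ for $s\ge2\tau$. Lemma 1, applied to $\Sigma$, gives a finite set $P\subset\Sigma$ and a function $\beta$ on $\Sigma$ such that:

- **(A)** $|\beta|\le\delta$ and $|\beta|\max|\chi''|<\eta$;
- **(B)** for all $s\in[3\tau,4\tau]$ and $y\in Y$, the Hessian of $\Phi^1_y(\cdot,s)+\beta$ has a negative eigenvalue everywhere on $\Sigma\setminus P$.

**Step 3: One arc for each outlet.** Choose distinct points $p'\in\Sigma\setminus P$, one for each $p\in P$, with $\Phi(p')+5\eta<\Psi(p)$. This is possible because the condition is open.

The set $\{s>6\tau\}$ is connected and $d\ge3$. By general position, there are pairwise disjoint smooth embedded arcs $\gamma_p$ of the following form. The arc $\gamma_p$ rises along $\{p\}\times[2\tau,6\tau]$, continues through $\{s>6\tau\}$, and falls along $\{p'\}\times[2\tau,6\tau]$. Choose a smooth function $v_p$ on $\gamma_p$ with $|v_p|<\eta$ and
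$$v_p=\eta\,(5\tau/2-s)\ \text{ on the rising leg},\qquad v_p=Ls\ \text{ on the falling leg}.$$
Then $v_p\ge2\delta$ at both endpoints, and $v_p\le-2\delta$ on $\{p\}\times[3\tau,4\tau]$.

We next construct a free curve $k_p:\gamma_p\to\mathcal Q$ that has $w>7\eta$ and equals $\Phi^1+v_p$ on both legs. It consists of three pieces.

1. Follow $\Phi^1(p,s)+\eta(5\tau/2-s)-\rho(s)$ for $s$ from $2\tau$ to $1$. Here $\rho$ is smooth and convex, takes values in $[0,\eta]$, and vanishes for $s\le7\tau$. Make it so steep at $s=1$ that the final velocity is negative on $Y$. By (7), this piece has negative second derivative for every $y\in Y$. It ends above $\Psi(p)-3\eta$.
2. Follow the straight segment to $\Phi^1(p',7\tau)+7L\tau$. This profile is below $\Phi(p')+\eta+14L\tau$, and hence below $\Psi(p)-3\eta$. So the velocity is negative on $Y$.
3. Follow $\Phi^1(p',s)+Ls$ for $s$ from $7\tau$ down to $2\tau$. The velocity is negative on $Y$ by (7).

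Velocities that are negative on $Y$ form an open convex cone, so the two corners can be rounded while keeping this property. Reparameterize the part between the legs to fit $\gamma_p$. This gives $k_p$.

A partition of unity now gives a smooth $\Phi^2$ on $\overline W$ that equals $\Phi^1$ on $\{s\le5\tau\}$ and equals $k_p-v_p$ on each arc. These requirements agree where they overlap. Since $w$ is concave, we can keep $w(\Phi^2)\ge6\eta$.

**Step 4: Confining the descent to the arcs.** Let $V_\infty$ be an affine function on $\mathbb R^d$, with $V_\infty\ge\eta$ on $\overline W$, that is so steep that no $\Phi^2_y+V_\infty$ has a critical point in $\overline W$.

Around the arcs, choose disjoint compact coordinate tubes
$$\mathcal T_p=\{(r,\xi):-\varrho\le r\le1+\varrho,\ \|\xi\|\le\varrho\}\subset\{s>\tau\},$$
in which $\gamma_p=[0,1]\times\{0\}$. Extend $v_p$ smoothly in $r$, keeping $|v_p|<\eta$, and put
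$$V_p=v_p(r)+\lambda\big(\|\xi\|^2+\theta(-r)+\theta(r-1)\big).$$
As $\lambda\to\infty$, critical points of the functions $\Phi^2_y+V_p$ can accumulate only on $\gamma_p$. For $0<r<1$, the derivatives in $r$ do not involve $\lambda$. A limit of stall points there would be a stall point of $k_p$, which is impossible. So stall points accumulate only at the endpoints.

Let $N\subset\{s<3\tau\}$ be an open neighborhood of all the endpoints, inside the tubes, on which $v_p>3\delta/2$. Fix $\lambda$ so large that $\Phi^2+V_p$ is free on $\mathcal T_p\setminus N$ and $V_p>V_\infty+\delta$ on $\partial\mathcal T_p$.

In each tube, apply Lemma 4 to $(V_\infty,V_p)$ with $X=\mathcal T_p\setminus N$ and tolerance $\delta/4$. Extend the result by $V_\infty$ outside the tubes. We obtain a smooth $V_1$ on $\overline W$ such that $\Phi^2+V_1$ is free off $N$, and
$$V_1>\delta\ \text{ on }N\cup\{s\le\tau\},\qquad V_1<-\delta\ \text{ on }N_P\times[3\tau,4\tau], \tag{8}$$
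where $N_P$ is a sufficiently small closed neighborhood of $P$ in $\Sigma$.

**Step 5: Joining the collar to the arcs.** Multiply $\beta$ by a $[0,1]$-valued cutoff to obtain a smooth $\tilde\beta$ that equals $\beta$ off $N_P$. On $\{s\le4\tau\}$, put
$$V_0=\chi(s)\tilde\beta(x)+\mu\,\theta(s-3\tau),$$
with $\mu$ so large that $V_0>V_1+\delta$ at $s=4\tau$. The map $\Phi^2+V_0$ is free:

- on $\{s\le\tau\}$, by Step 1;
- on $\{\tau\le s\le3\tau\}$, where (7) and (A) make its second $s$-derivative negative;
- on $(\Sigma\setminus N_P)\times[3\tau,4\tau]$, by (B).

On the remaining set $N_P\times[3\tau,4\tau]$, (8) gives $V_1<-\delta\le V_0$. On $N$, the only set where $\Phi^2+V_1$ may fail to be free, (8) gives $V_0\le\delta<V_1$.

So Lemma 4 applies to $(V_0,V_1)$ on $\{s\le4\tau\}$, with tolerance $\delta/4$. The resulting function $V$ vanishes on $\{s\le\tau\}$ and equals $V_1+c$ near $s=4\tau$. Extend it by $V_1+c$ to the rest of $W$.

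Then $\Phi^2+V$ is free on $\overline W$. It equals $\Phi^1$ near $\Sigma$, so it smoothly extends $\Phi|_{\{t\le0\}}$. Finally, $V\ge-2\eta$, so $w(\Phi^2+V)\ge4\eta>0$. ∎
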